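# Undecidable K-star Generalizations for Categorial Dependency Grammars with Iterated Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Béchet and Foret learn projective Categorial Dependency Grammars (CDG) under the principle that a dependency repeated $K$ times in a row may be repeated any number of times. Closing a grammar under this principle gives another grammar, its $K$-star generalization, of at most exponential size. We apply the principle to sequences of dependencies of unbounded length. For every $K\ge2$, we construct a word on three letters whose closure under the rules $u^K\to u^j$ ($j\ge0$) is $\Sigma_1$-complete. The generalization of a single dependency structure can thus be undecidable. Among projective CDG with nested iteration of sequences, those obeying the principle form a decidable class. We show that this class is incrementally learnable from dependency structures, but that no incremental algorithm learning it keeps its hypotheses in the class.

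**Keywords:** Grammatical inference, Categorial dependency grammar, Iterated dependencies, Incremental learning, String rewriting, Square-free words, Undecidability.

## 1. Introduction

Categorial Dependency Grammars (Dekhtyar et al., 2015) express optional repeatable dependencies by iterated types $d^*$. To infer these types from positive examples, Béchet et al. (2010) assume that $K$ consecutive occurrences of $d$ reveal an iteration. In Béchet and Foret (2016a), the assumption is expressed through the *$K$-star generalization* $\mathcal C^K(G)$, a grammar which collects its consequences for $G$. A grammar is *$K$-star revealing* if it is strongly equivalent to its generalization. These grammars, which include the *simple $K$-star* grammars, are learned incrementally by an algorithm $\mathbf{TGE}^{(K)}$, and the proof relies on the finiteness of $\mathcal C^K(G)$. The authors close by suggesting a language-theoretic study of these notions.

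We ask how far this theory extends when the repeated item is an arbitrary *sequence* of dependencies, such as a separator followed by a conjunct. For every $K\ge2$, we prove the following.

- The learning theorem extends to projective grammars with arbitrarily nested iteration of sequences, provided that intermediate hypotheses may lie outside the class (Theorem 7).
- The generalization is no longer computable. It is a $\Sigma_1$-complete set for some rigid simple $K$-star grammar which has no iterated type and generates one structure (Theorem 13).
- The proviso in the first result is necessary. It is even undecidable whether some grammar of the class agrees with one positive and one negative example (Theorems 14 and 15).

The closest work on CDG is Béchet and Foret (2016b, 2024), which introduces iterated sequences and obtains learnable classes. To our knowledge, those results bound the length of the repeated sequences. Other forms of iteration are treated in Béchet et al. (2011).

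In formal language theory, closures under one rule scheme $u^m\to u^n$ are studied by Leupold (2006), and duplication and repeat-deletion by Ito et al. (2008). One such scheme changes lengths in only one direction, so the closure of a word under it is decidable. Our closure is generated by two schemes, $u^K\to u^{K+1}$ and $u^K\to\varepsilon$. We know of no earlier undecidability result for it.

We borrow two ideas. Square-free words have been used to shield a simulation from rules acting on powers, for instance by Chvalovský and Horčík (2016). In our setting there are no other rules, so the rules on powers must also carry out the computation. Recovering an expression from an example in which its loops are unfolded is the idea behind $\mathbf{TGE}^{(K)}$, and appears for regular expressions in Brāzma (1993).

Section 2 fixes the background, and Section 3 defines the generalization for sequences. Section 4 gives the inference algorithm. Section 5 contains the main construction, and Section 6 draws its consequences for learning. The soundness of the construction is proved in Appendix A.

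## 2. Background

### 2.1. Categorial Dependency Grammars with Iterated Sequences

All dependency structures (DS) in this paper are projective trees whose arcs carry dependency names. Suppose that an occurrence of a word $a$ has incoming dependency $H$ (the axiom $S$ at the root), left dependencies $l_k,\dots,l_1$ and right dependencies $r_1,\dots,r_m$. We write its *vicinity* as the string
$$l_1\cdots l_k\,\langle a,H\rangle\,r_m\cdots r_1,$$
where $\langle a,H\rangle$ is one letter.

**Definition 1 (Sequence CDG)** An *expression* is a finite, possibly empty, sequence of arguments. An *argument* is a dependency name, or $(E)^*$ for a nonempty expression $E$. A *lexical entry* is $t=E\langle a,H\rangle F$, where $E,F$ are expressions; it stands for the assignment $a\mapsto[E\backslash H/F]$. Read as a regular expression, $t$ denotes a set $V(t)$ of vicinities. A *sequence CDG* $G$ is a finite set of entries, and $V(G)=\bigcup_{t\in G}V(t)$.

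For a set $V$ of vicinities, $\Delta(V)$ is the set of DS all of whose vicinities belong to $V$. The DS-language of $G$ is $\Delta(G)=\Delta(V(G))$. When stars apply to single names only, these are the projective CDG and their usual DS-languages. A grammar is *rigid* if it has one entry per word.

Every regular set of vicinities is $V(G)$ for some $G$, since unions can be moved to the top of a regular expression by distributivity and $(E+F)^*=(E^*F^*)^*$.

Let $U(G)$ be the set of vicinities that occur in $\Delta(G)$, so that $\Delta(U(G))=\Delta(G)$. It is obtained from $V(G)$ by discarding unproductive and unreachable names, as for context-free grammars. Hence $U(G)$ is effectively regular.

### 2.2. Learnability

A *training sequence* for $G$ is an enumeration $\sigma$ of $\Delta(G)$, and $\sigma[i]$ denotes its first $i$ elements.

**Definition 2 (Inference algorithm)** An algorithm *learns* a class if, for every $G$ in the class and every training sequence $\sigma$ for $G$, it returns a grammar $G_i$ on each $\sigma[i]$, and the $G_i$ stabilize on a grammar with DS-language $\Delta(G)$. The algorithm is

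- *monotonic* if always $\Delta(G_i)\subseteq\Delta(G_{i+1})$;
- *faithful* if always $\Delta(G_i)\subseteq\Delta(G)$;
- *expansive* if always $\sigma[i]\subseteq\Delta(G_i)$;
- *incremental* if it has these three properties;
- *class-preserving* if every $G_i$ belongs to the class.

These notions follow Definitions 5 and 17 of Béchet and Foret (2016a), with class preservation treated as a separate property.

### 2.3. Square-free Words

A word is *square-free* if it has no factor $uu$ with $u\ne\varepsilon$. We use two classical results.

**Thue's theorem** (see Lothaire, 1983). Let $t_n$ be the parity of the number of ones in the binary expansion of $n$. Then $t_0t_1\cdots$ has no *overlap*, that is, no factor $axaxa$ with $a$ a letter.

It follows that the sequence $\theta_n=t_n-t_{n-1}$ ($n\ge1$) is square-free. A square of period $\ell$ would make $t_{i+\ell}-t_i$ constant for $\ell+1$ consecutive values of $i$. The constant $0$ gives an overlap, and the constants $\pm1$ give two terms of $t$ that differ by $2$.

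**Brandenburg's theorem** (1983). For every finite alphabet, there is a morphism into the words over three letters which maps all letters to words of the same positive length, and all square-free words to square-free words.

## 3. K-star Generalization for Sequences

From now on, $K\ge2$ is fixed.

**Definition 3 (Closure)** We write $xu^Ky\to xu^jy$ for all words $x,y$, all $u\ne\varepsilon$ and all $j\ge0$. A set of words is *closed* if it is stable under $\to$. The least closed set containing $Z$ is $\mathrm{cl}(Z)$.

We call an occurrence of $u^K$ a *power*. If $x=x't$ and $u=u't$, then $xu^jy=x'(tu')^jty$ for all $j$. In this situation the power can be *slid* to the left over $t$ without changing the result of the rewriting. Sliding to the right is symmetric.

**Definition 4 (Sequence generalization, $K$-sequence revealing)** The *sequence generalization* of $G$ is $\Delta(\mathrm{cl}(V(G)))$. The grammar $G$ is *$K$-sequence revealing* if $U(G)$ is closed. The class of these grammars is $\mathcal R_K$.

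The letter $\langle a,H\rangle$ occurs once in a vicinity, so no power contains it. A rewriting is realized in a DS by copying or deleting subtrees. Thus, when $V(G)=U(G)$, the grammar is in $\mathcal R_K$ exactly when its sequence generalization equals $\Delta(G)$.

**Example 1** For $K=2$, we have $\mathrm{cl}(abab)=(ab)^*$ and $\mathrm{cl}(aabbaabb)=\{a,b\}^*$. A deletion may create a new power, as in $abba\to aa\to aaa$.

**The case of single names.** If $u$ is restricted to one letter and $G$ is an ordinary CDG, the closure of $V(G)$ is $V(\mathcal C^K(G))$. Indeed, $\mathcal C^K$ acts on the segments of a type which consist of $d$'s and iterated names, and which contain at least $K$ occurrences of $d$ or an occurrence of $d^*$. It replaces such a segment by $d^*$ or by nothing. Each such segment matches some $d^n$ with $n\ge K$, and each factor $d^K$ of a vicinity is matched within such a segment. Definition 4 therefore amounts to lifting the restriction $|u|=1$.

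**Lemma 5** *Membership in $\mathcal R_K$ is decidable.*

**Proof** Compute the syntactic monoid of $U(G)$. It suffices to check that $xu^Ky\in U(G)$ implies $xu^jy\in U(G)$ for $j\in\{0,K+1\}$, since these two rules generate the others. This condition depends only on the images of $x,u,y$ in the finite monoid. ∎

## 4. Inference Algorithm

The *unfolding* $\hat t$ of an entry or expression $t$ is the word obtained by replacing every star by the exponent $K$.

**Lemma 6** *We have $\hat t\in V(t)\subseteq\mathrm{cl}(\hat t)$. Each vicinity is the unfolding of finitely many entries, which can be computed from it.*

**Proof** The first claim follows by induction on $t$. For a star, $\hat E^K\to\hat E^j$, and each copy of $\hat E$ then rewrites to any word of $V(E)$. For the second claim, each star strictly lengthens the unfolding. So $t$ has at most $|\hat t|$ letters and at most $|\hat t|$ stars. ∎

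> **Input:** a finite sequence of DS. **Output:** a sequence CDG $G'$.
>
> Start with $G':=\emptyset$.
>
> For each DS in turn, each vicinity $v$ in it, and each entry $t$ with $\hat t=v$ (in a fixed order):
>
> **if** $V(t)\not\subseteq V(G')$ **then** add $t$ to $G'$.

*Figure 1: Inference algorithm $\mathbf{Fold}^{(K)}$.*

**Example 2** For $K=2$, the expressions with unfolding $aabaab$ are $aabaab$, $a^*baab$, $aaba^*b$, $a^*ba^*b$, $(aab)^*$ and $(a^*b)^*$.

**Theorem 7** *$\mathbf{Fold}^{(K)}$ is incremental and learns $\mathcal R_K$ from DS.*

**Proof** Entries are never removed, so the algorithm is monotonic. It is expansive because each vicinity is an entry equal to its own unfolding.

Let $G\in\mathcal R_K$ be the target. Every entry considered satisfies $V(t)\subseteq\mathrm{cl}(\hat t)\subseteq U(G)$, so the algorithm is faithful.

Write the regular set $U(G)$ as $V(t_1)\cup\dots\cup V(t_n)$. Each $\hat t_i$ belongs to $U(G)$, so it appears in the training sequence. Once all have appeared, $V(G')=U(G)$ and no further entry is added. ∎

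## 5. A Word with an Undecidable Closure

### 5.1. Two-ended Machines

**Definition 8 (Two-ended machine)** A *two-ended machine* has disjoint finite sets $\Gamma$ of letters, $P$ of left markers and $Q$ of right markers. The set $P\times Q$ is partitioned into *right pairs* and *left pairs*. A *configuration* $(p,c,q)$ has a pair $(p,q)$ and a *content* $c\in\Gamma^*$.

The machine has finitely many instructions. A *right instruction* is $\iota=(p,q,\alpha,\beta,q')$, where $(p,q)$ is a right pair, $(p,q')$ is a left pair, $\alpha,\beta\in\Gamma^*$ and $|\alpha\beta|\le1$. It transforms $(p,d\alpha,q)$ into $(p,d\beta,q')$, for any $d\in\Gamma^*$. *Left instructions* are the mirror images: they change the left marker and the left end of the content, and lead from a left pair to a right pair.

A configuration is *safe* if every configuration reachable from it, itself included, has square-free content.

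Let $A_0$ and $A_1$ be the sets of $n\ge1$ such that the $n$-th program, on input $n$, returns $0$ and $1$ respectively. These sets are $\Sigma_1$-complete and recursively inseparable.

**Lemma 9**

1. *Some two-ended machine has a safe configuration from which the set of reachable configurations is $\Sigma_1$-complete.*
2. *Some two-ended machine has a configuration $C^+$ and a computable sequence of safe configurations $C_n$ with the following properties. If $n\in A_0$, then $C_n$ reaches $C^+$. If $n\in A_1$, then $C_n$ reaches finitely many configurations, and $C^+$ is not one of them.*

**Proof** Consider Turing machines with one finite nonempty tape, which they may lengthen or shorten at its right end. We add a track holding $\theta_1\cdots\theta_n$, where $n$ is the current length. Before lengthening the tape, the machine computes $\theta_{n+1}$ by writing $n$ in binary on a spare track, which it then clears. This takes no extra space.

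Simulate such a machine by a queue automaton in the usual way. The queue holds the tape, with the head position marked, followed by a letter $\#$. A step takes one rotation: letters leave on the left and return, updated and in the same order, on the right. At all times the queue contains at most one $\#$, and on each $\#$-free factor the added track spells a factor of $\theta$. So the queue is always square-free. We may assume that each transition pushes one letter, pops one specified letter, or is idle, and that the accepting state $s_+$ has an idle loop $\tau_+$.

Now take left markers $(s,i)$ and right markers $(\tau,i)$, where $s$ is a state, $\tau$ a transition and $i\in\{0,1\}$. A pair is a right pair when its two bits agree.

- In a right pair with left marker $(s,i)$, a right instruction chooses a transition $\tau$ from $s$. It performs the push of $\tau$, if any, and sets the right marker to $(\tau,1-i)$.
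- A left instruction then performs the pop of $\tau$, if any, and sets the left marker to $(s',1-i)$, where $s'$ is the target of $\tau$.

The reachable contents are the reachable queues. The configuration $((s_+,0),c,(\tau_+,0))$ is reachable exactly when the automaton reaches $s_+$ with queue $c$.

For (1), use a Turing machine which guesses $n$, runs a semi-decision procedure for $n\in A_0$, and on success accepts with a blank tape of length $n$ and its head at the left end. For (2), use a deterministic machine which starts on a blank tape of length $n$ and runs the $n$-th program on $n$. If the result is $0$, it accepts with a blank tape of length $1$. On any other result, it stops without accepting. ∎

### 5.2. Encoding a Machine in One Word

Give each marker a barred copy, and identify the configuration $(p,c,q)$ with the word $p\bar p\,c\,\bar qq$, called a *cell*. For $\pi=(p,q)$, let $T_\pi=p\bar p\,\Gamma^*\bar qq$ be the set of cells with pair $\pi$.

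We introduce new *right auxiliary letters*: a letter $e$, a letter $f_\pi$ for each right pair $\pi$, and letters $g_\iota,m_\iota$ for each right instruction $\iota$. The *separators of $\pi$* are $f_\pi$ and the letters $g_\iota$ for the instructions $\iota$ that start from $\pi$.

**Definition 10 (Petals)** Each separator $h$ has a set $B(h)$ of *bodies* and a *tail* $r(h)$. For $\pi=(p,q)$ and $\iota=(p,q,\alpha,\beta,q')$, they are
$$
\begin{aligned}
B(f_\pi)&=(f_\pi T_\pi)^{K-1}f_\pi, & r(f_\pi)&=e,\\
B(g_\iota)&=(g_\iota\,q\,f_\pi T_\pi)^{K-1}g_\iota, &\qquad r(g_\iota)&=(m_\iota\alpha\bar q)^{K-1}m_\iota\,\beta\,\bar q'q'.
\end{aligned}
$$
The $K-1$ cells of a body are chosen independently. The *right petals* are the words of $R=\bigcup_hB(h)\,r(h)$. The set $L$ of *left petals* is defined by the mirror construction, with a disjoint set of *left auxiliary letters*.

Using $(E+F)^*=(E^*F^*)^*$, we can denote $\Gamma^*$, and then $R^*$, by a single expression. By Lemma 6, its unfolding $\Omega_R$ satisfies $\Omega_R\in R^*\subseteq\mathrm{cl}(\Omega_R)$. Define $\Omega_L$ in the same way, and put
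$$w(C_0)=\Omega_L\,C_0\,\Omega_R.$$

The two outer factors supply petals without limit. A petal may contain arbitrary cells, but only $K-1$ of them, and the current configuration provides the $K$-th. A first petal copies the configuration. A second petal checks the markers of the copy, erases it, and executes an instruction.

**Theorem 11 (Simulation)** *Let $C_0$ be a safe configuration.*

1. *Every configuration reachable from $C_0$ belongs to $\mathrm{cl}(w(C_0))$.*
2. *There is a closed set $I$ containing $w(C_0)$ such that every cell belonging to $I$ is reachable from $C_0$. If finitely many configurations are reachable, $I$ is regular.*

**Proof of (1)** Suppose that a right instruction $\iota$ transforms $C=p\bar p\,d\alpha\,\bar qq$ into $C'$. Omit subscripts, and take the petals $\rho=(fC)^{K-1}fe$ and $\rho'=(gqfC)^{K-1}g\,r(g)$. Since
$$C\rho=(Cf)^Ke\to(Cf)^{K+1}e=CfC\rho,$$
we have
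$$
\begin{aligned}
C\rho^K\rho'\;\to\;CfC\rho^K\rho'\;\to\;CfC\rho'
&=p\bar p\,d\alpha\,\bar q\,(qfCg)^K\,r(g)\\
&\to p\bar p\,d\alpha\,\bar q\;r(g)\\
&=p\bar p\,d\,(\alpha\bar qm)^K\beta\,\bar q'q'\;\to\;C'.
\end{aligned}
$$
As $\Omega_R\to^*\rho^K\rho'\Omega_R$, this gives $w(C)\to^*w(C')$. Left instructions are symmetric. Finally, $w(C)\to^*C$, because $\Omega_L$ and $\Omega_R$ rewrite to $\varepsilon$. ∎

Part (2) must account for every possible rewriting. It is proved in Appendix A.

### 5.3. Three Dependency Names

**Lemma 12** *For every finite alphabet $\Sigma$, there is an injective morphism $\kappa:\Sigma^*\to\{d_1,d_2,d_3\}^*$ such that $\mathrm{cl}(\kappa(Z))=\kappa(\mathrm{cl}(Z))$ for all $Z$, and no word $\kappa(w)$ has two equal adjacent letters.*

**Proof** Let $\chi$ replace each letter $a$ by three new letters $a^{(1)}a^{(2)}a^{(3)}$. Let $\psi$ be a morphism on these letters given by Brandenburg's theorem. We call the images of letters *blocks*, and let $\ell$ be their length. Distinct letters $a,b$ have distinct blocks because $\psi(ab)$ is square-free. So $\kappa=\psi\circ\chi$ is injective.

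Clearly $w\to w'$ implies $\kappa(w)\to\kappa(w')$. For the converse, we show that every power $u^K$ in $\kappa(w)$ can be slid onto the image of a power of $w$.

A square in $\chi(w)$ has a period divisible by $3$. So the factors of $\chi(w)$ of length at most $5$ are square-free, and so are their images. Hence $|u|\ge2\ell$, which also proves the claim on adjacent letters.

The first $u$ therefore contains a whole block $\psi(c)$. Suppose that its copy in the second $u$ straddles two blocks $\psi(a)\psi(b)$. Then $\psi(c)=st$, where $s$ is a nonempty suffix of $\psi(a)$ and $t$ is a nonempty prefix of $\psi(b)$. Both $\psi(ac)$ and $\psi(cb)$ contain squares, so $a=c=b$. This is impossible in $\chi(w)$. Thus $\ell$ divides $|u|$.

Suppose that the power starts strictly inside a block. The blocks in which it starts, in which its first $u$ ends, and in which it ends have the forms $\psi(a)=xs$, $\psi(b)=ts$ and $\psi(c)=ty$. Here $s$ is a nonempty prefix of $u$ and $t$ is a nonempty suffix of $u$. Since $\psi(abc)$ contains $(st)^2$, either $a=b$ or $b=c$. We can then slide the power to the left or to the right onto block boundaries.

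The power is now the image of a power of $\chi(w)$. That power slides to the left onto the image of a power of $w$, because $a^{(2)}$ and $a^{(3)}$ determine their predecessors. ∎

For $z\in\{d_1,d_2,d_3\}^*$, let $D(z)$ be the DS whose root has vicinity $\langle b,S\rangle z$, and in which each subordinate through $d_i$ is a leaf $a_i$. For a regular set $Z$, let $G_Z$ be a grammar with
$$V(G_Z)=\langle b,S\rangle Z\;\cup\;\{\langle a_i,d_i\rangle: i=1,2,3\}.$$
It generates $\{D(z):z\in Z\}$, and it belongs to $\mathcal R_K$ if $Z$ is closed.

**Theorem 13** *For every $K\ge2$, there is a word $z$ on three letters such that $\mathrm{cl}(z)$ is $\Sigma_1$-complete. Consequently, some rigid simple $K$-star CDG without iterated types generates a single DS and has a $\Sigma_1$-complete sequence generalization.*

**Proof** Take the safe configuration $C_0$ of Lemma 9(1), and let $z=\kappa(w(C_0))$. The set $\mathrm{cl}(z)$ is recursively enumerable. By Theorem 11 and Lemma 12, a configuration $C$ is reachable from $C_0$ if and only if $\kappa(C)\in\mathrm{cl}(z)$.

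The grammar $G_{\{z\}}$ has one entry per word and no star. No entry has two equal adjacent names, so the grammar is simple $K$-star (Béchet and Foret, 2016a, Definition 7). Its sequence generalization is $\{D(z'):z'\in\mathrm{cl}(z)\}$. ∎

No formalism with decidable membership can therefore express all sequence generalizations, even those of single structures.

## 6. Learning Inside the Class

For single names, one can have all the properties of Definition 2 together by returning $\mathcal C^K(\mathbf{TGE}^{(K)}(\sigma[i]))$. This grammar is $K$-star revealing, and by Section 3 its vicinities are exactly the consequences of the observed ones. We show that nothing can replace it for sequences.

Take the machine of Lemma 9(2), and put $D_n=D(\kappa(w(C_n)))$ and $D^+=D(\kappa(C^+))$. Theorem 11 and Lemma 12 give two facts.

- **(S0)** If $n\in A_0$, every grammar of $\mathcal R_K$ that generates $D_n$ also generates $D^+$.
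- **(S1)** If $n\in A_1$, some grammar of $\mathcal R_K$ generates $D_n$ but not $D^+$, namely $G_{\kappa(I)}$.

**Theorem 14** *For every $K\ge2$, there is a DS $D^+$ for which the following problem is undecidable: given a DS $D$, does some grammar of $\mathcal R_K$ generate $D$ but not $D^+$? When such a grammar exists, its least size has no computable bound in terms of the size of $D$.*

**Proof** By (S0) and (S1), a decision procedure would separate $A_0$ from $A_1$. A computable bound would yield a decision procedure by Lemma 5, since there are finitely many grammars of each size up to renaming of the symbols absent from $D$ and $D^+$. ∎

**Theorem 15** *Let $K\ge2$.*

1. *No class-preserving, expansive algorithm learning $\mathcal R_K$ from DS is faithful or monotonic. In particular, no incremental algorithm learning $\mathcal R_K$ is class-preserving.*
2. *Any two of the three requirements "class-preserving", "expansive" and "faithful and monotonic" are met by some algorithm learning $\mathcal R_K$ from DS.*

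**Proof** (1) A monotonic algorithm that learns is faithful, since each hypothesis is included in the limit. So suppose that the algorithm is class-preserving, expansive and faithful.

Every $D_n$ begins a training sequence for $G_{\{d_1,d_2,d_3\}^*}\in\mathcal R_K$. On the single example $D_n$, the algorithm therefore returns a grammar $G'_n\in\mathcal R_K$ that generates $D_n$. If $n\in A_0$, then $D^+\in\Delta(G'_n)$ by (S0). If $n\in A_1$, then $D_n$ also begins a training sequence for the grammar of (S1), and faithfulness gives $D^+\notin\Delta(G'_n)$. The decidable test $D^+\in\Delta(G'_n)$ thus separates $A_0$ from $A_1$, a contradiction.

(2) Theorem 7 covers the last two requirements. For the other pairs, run $\mathbf{Fold}^{(K)}$ and test its hypothesis by Lemma 5. Return the hypothesis if it belongs to $\mathcal R_K$. Otherwise, proceed as follows.

- To be faithful and monotonic, repeat the previous output, which is initially the empty grammar.
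- To be expansive, return the grammar that allows all vicinities over the words and names seen so far.

Both algorithms are class-preserving. Membership in $\mathcal R_K$ depends only on the DS-language, so both stabilize on the limit of $\mathbf{Fold}^{(K)}$. ∎

## 7. Conclusion

When the $K$-star principle is applied to arbitrary sequences, projective CDG remain incrementally learnable. However, the consequences of one example can be undecidable, and an incremental algorithm must sometimes return a grammar that violates the principle.

Our simulation rewrites powers whose periods are as long as the configurations, and the target grammars of Section 6 use nested iteration. We leave open whether the closure of a word is always regular when $|u|$ is bounded, and whether two letters suffice in Theorem 13 when $K\ge3$.

## Appendix A. Proof Details

We prove Theorem 11(2). Definitions and lemmas are stated for the right side, and their mirror images hold on the left. "Petal" means right petal, and the *pair* of a petal is the pair to which its separators belong.

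### A.1. Petals and Walks

Petals have three elementary properties.

**(P1)** The first letter of a petal determines its tail, and its last letter occurs only once in it. So no petal is a proper prefix of another. Hence $v\in R^*$ and $vy\in R^*$ imply $y\in R^*$.

**(P2)** In a product of petals, every occurrence of $e$ or of $m_\iota\beta\bar q'q'$ ends at the end of a petal. Indeed, $q'\ne q$, so only the last $m_\iota$ of a tail is followed by $\beta\bar q'$.

**(P3)** If $\rho$ is a petal and $v\rho$ is a prefix of a word of $R^*$, then $v\in R^*$. Indeed, $v\rho\in R^*$ by (P2). The last petal of this product has the same last separator $h$ as $\rho$, and both begin at the $K$-th occurrence of $h$ from the right.

For a right pair $\pi=(p,q)$, consider the graph with edges
$$0\xrightarrow{p}1\xrightarrow{\bar p}2\xrightarrow{\bar q}3\xrightarrow{q}4,\qquad 2\xrightarrow{a}2,\qquad 4\xrightarrow{f_\pi}0,\qquad 4\xrightarrow{g_\iota}3,$$
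where $a$ ranges over $\Gamma$ and $\iota$ over the instructions starting from $\pi$. The labels are distinct, so we identify paths with words. A *walk* is a path starting at $0$. The *contents* of a walk are its factors between a $\bar p$ and the next $\bar q$.

The *skeleton* of a word is obtained by erasing the letters of $\Gamma$. The bodies in $B(h)$ have a common skeleton, and $B(h)$ consists of all paths with this skeleton. They start at $4$, and they end at $0$ if $h=f_\pi$ and at $3$ otherwise.

If $u\ne\varepsilon$ and $uu$ is a path, then $u$ is a cycle of one of three kinds:

- **(a)** $u\in\Gamma^+$;
- **(b)** $u$ uses only $q$ and letters $g_\iota$, so that $uu$ has a factor $g_\iota\,q\,g_{\iota'}$;
- **(c)** $u$ contains $\bar p$.

The skeleton of a body has no factor $g_\iota qg_{\iota'}$, and has exactly $K-1$ occurrences of each of $\bar p$ and $\bar q$.

### A.2. The Invariant

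Let $C=(p,c,q)$ be a configuration reachable from $C_0$, with right pair $\pi$. Call a content *true* if it equals $c$, and *false* otherwise. For the separators $h$ of $\pi$, we define the following sets.

- $X_C$ is the set of walks ending at $4$ in which all contents are true.
- $X_C(h)$ is the set of walks that end at the same vertex as the bodies in $B(h)$ and satisfy this condition: after each false content, the skeleton of the rest of the walk is a suffix of the skeleton of $B(h)$.
- $Y(f_\pi)=\{e\}$, and $Y(g_\iota)=(m_\iota\alpha\bar q)^*m_\iota\beta\bar q'q'$.

With $C'$ ranging over the successors of $C$, put
$$M_C=X_C\;\cup\;\bigcup_hX_C(h)\,Y(h)\;\cup\;\bigcup_{C'}X_C\,f_\pi\,C'.$$
For configurations with a left pair, use the mirror definitions. Let $M$ be the union of the $M_C$ over all reachable $C$, and let
$$I=L^*MR^*.$$

We have $w(C_0)\in I$. The only word of $M_C$ without auxiliary letters is $C$, so every cell belonging to $I$ is reachable. Each $M_C$ is regular, so $I$ is regular if finitely many configurations are reachable. It remains to prove that $I$ is closed.

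### A.3. Powers Inside One Factor

**Lemma 16** *The sets $X_C$ and $X_C(h)$ are closed.*

**Proof** Let $xu^Ky$ belong to one of them. Since $u$ is a cycle, $xu^jy$ is a walk with the same end. We check its contents.

In case (a), the power lies in a content. This content is false because $c$ is square-free. The rewriting changes neither the skeleton nor the other contents.

In case (b), no false content precedes the factor $g_\iota qg_{\iota'}$. So all false contents lie in $y$, and what follows them is unchanged.

In case (c), note that a false content is followed by at most $K-2$ occurrences of $\bar p$, whereas $u^{K-1}$ has at least $K-1$. Every content opened in $xu$ is therefore true.

Suppose that the power starts at vertex $2$. The contents in which $x$ and $xu$ end are both equal to $c$. They continue with the same word, the longest prefix of $u$ in $\Gamma^*$. Hence $x$ and $u$ end with the same word $\bar pt$, where $t\in\Gamma^*$, and we slide the power over $\bar pt$.

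We may thus assume that the power does not start at $2$, so that no boundary of a copy of $u$ cuts a content. The contents in $x$ and in $u$ are true. Again all false contents lie in $y$, and what follows them is unchanged. ∎

**Lemma 17** *The sets $R$ and $M$ are closed.*

**Proof** A letter that occurs once in a word belongs to no power. With Lemma 16, this settles the words of $X_C$ and $X_C(f_\pi)\,e$.

*Powers meeting a tail.* Let $\xi$ be a path, and let $\eta=(m\alpha\bar q)^nm\beta\bar q'q'\in Y(g_\iota)$. Consider a power $u^K$ in $\xi\eta$ which is not contained in $\xi$. It avoids $\bar q'$ and $q'$, and it cannot lie inside $\alpha\bar q$ or $\beta$. So $u$ contains $m$, say $k\ge1$ times.

It follows that $Kk\le n+1$ and that $u$ is a cyclic shift of $(m\alpha\bar q)^k$. The power does not extend beyond the last $m$, because $\alpha\bar q$ and $\beta\bar q'$ begin with different letters. Together, the power and $(m\alpha\bar q)^nm$ cover a factor of period $|m\alpha\bar q|$. The rewriting changes the length of this factor by $(j-K)k$ periods. We obtain:

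- if $j\ge1$ or $Kk\le n$, the result belongs to $\xi\,Y(g_\iota)$;
- if $Kk=n+1$, then $\xi$ ends with $\alpha\bar q$ and the power is $(\alpha\bar qm)^{n+1}$.

*Petals.* In a petal of $B(g_\iota)r(g_\iota)$ we have $n=K-1$, which forces $Kk=n+1$. But a body does not end with $\bar q$. So every power in a petal lies in its body. There, cases (b) and (c) are impossible, and a rewriting of kind (a) gives another body. Thus $R$ is closed.

*Words $\xi\eta$ of $X_C(g_\iota)Y(g_\iota)$.* By Lemma 16 and the analysis above, only the case $j=0$, $Kk=n+1$ remains. Then $\xi$ ends with $\alpha\bar q$. Since the skeleton of a body ends with a separator, $\xi$ has no false content. Hence $c=d\alpha$ and $\xi=\xi'p\bar p\,d\alpha\bar q$, with $\xi'\in\{\varepsilon\}\cup X_Cf_\pi$. The result is $\xi'C'$, where $C'$ is the successor of $C$ by $\iota$. It belongs to $M_{C'}$ or to $M_C$.

*Words $\xi f_\pi C'$ with $\xi\in X_C$.* Write $c=d\alpha$ and $C'=p\bar p\,d\beta\,\bar q'q'$. A power avoids $\bar q'q'$.

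Suppose that $\beta\ne\varepsilon$, so that $d=c$, and that the power ends with this last $\beta$. Since $c\beta$ is square-free, the power contains the preceding $\bar p$, and $u$ ends with $\bar pc\beta$. The first copy of $u$ then exhibits a content of $\xi$ beginning with $c\beta$, which is impossible.

So the power lies in $\xi f_\pi p\bar pd$, a prefix of $\xi f_\pi C\in X_C$. By Lemma 16, this prefix is rewritten to a word $z$ with $z\alpha\bar qq\in X_C$. Hence $z=\xi'p\bar pd$ with $\xi'\in\{\varepsilon\}\cup X_Cf_\pi$, and the result is again $\xi'C'\in M$. ∎

### A.4. Powers Across Several Factors

**Lemma 18 (Alignment)** *Let $\varphi\in M\cup R$, and let $\rho_1,\dots,\rho_n$ be petals, with $\rho_1$ of pair $\pi$. Assume that $\varphi$ belongs to no $X_C$ with $C$ of pair $\pi$. Suppose that $u^K=sw$, where $s$ is a nonempty suffix of $\varphi$ and $w$ is a nonempty prefix of $\rho_1\cdots\rho_n$. Then $u=sv$ for some $v$ with $vs\in R^*$.*

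**Proof** *Case 1: $s$ contains a separator of $\pi$.* By the assumption on $\varphi$, the word $s$ ends with $e$, with some $m_\iota\beta\bar q'q'$, or with $f_\pi C'$ for a cell $C'$ with a left pair. In each case its last letter occurs only once in it. Hence $|s|\le|u|$, so $u=sv$ and $vs$ is a prefix of $w$.

In a product of petals, $f_\pi$ is always followed by $e$ or by a cell of pair $\pi$. This excludes the third ending, and (P2) gives $vs\in R^*$.

*Case 2: $s$ contains no separator of $\pi$.* The first letter $h$ of $\rho_1$ occurs in $u$ but not in $s$. So $u=sv$, where $v$ begins with $h$, and $w=(vs)^{K-1}v$. If $\rho_1$ is a prefix of $v$, apply (P3) to $vs\rho_1$.

Otherwise, $v$ is a proper prefix of $\rho_1$. The occurrence of $h$ that follows the first $vs$ lies in a petal $\rho_i$ of pair $\pi$. If $i>1$, this petal starts after the first $v$, with a separator of $\pi$. It cannot start inside $s$. So it starts at this $h$, and $vs\in R^*$.

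It remains to exclude $i=1$. In that case $vs$ is a proper prefix of $\rho_1$. By (P1), the last letter of $\rho_1$ does not occur in $u$, so $w$ is also a proper prefix of $\rho_1$. The $K$ copies of $v$ in $w$ then start at the $K$ occurrences of $h$ in $\rho_1$. The first occurrence is followed by a marker, and the last by $e$ or some $m_\iota$. Therefore $v=h$, and $s$ is the factor between the first two occurrences of $h$. As $s$ does not contain $f_\pi$, we must have $h=f_\pi$ and $s\in T_\pi$.

But $\varphi$ does not end with a cell of pair $\pi$:

- petals and words of the sets $X_C(h')Y(h')$ do not end with a cell;
- a word of $X_Cf_{\pi'}C'$ ends with a cell whose pair is a left pair;
- if $\varphi\in X_C$, or if $\varphi\in M_C$ where $C$ has a left pair, then any cell ending $\varphi$ has the pair of $C$, which is not $\pi$. ∎

**Lemma 19 (Exchange)** *Suppose that $vs\in R^*$ and $vy\in R^*$. If $xs\in M$, then $xy\in MR^*$. If $xs\in R$, then $xy\in R^*$.*

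**Proof** We use a direct consequence of the definitions:

$(\ast)$ If $\xi$ ends with a separator $h$ and $\xi\,r(h)\in M$, then $\xi\in X_C(h)$ for some reachable $C$. If instead $\xi\,r(h)\in R$, then $\xi\in B(h)$.

We argue by induction on $|s|$. If $s=\varepsilon$, then $y\in R^*$ by (P1), and we are done. Otherwise, let $\rho$ be the last petal of $vs$, and let $h$ be its first letter.

*Case 1: $s=s_0\rho$.* Then $vs_0\in R^*$. If $xs$ is a petal, (P3) and (P1) give $xs_0=\varepsilon$, and then $y\in R^*$.

If $xs\in M$, then $(\ast)$ gives $xs_0b\in X_C(h)$, where $b$ is the body of $\rho$. The walk $xs_0$ ends at $4$. Each of its contents is followed by a skeleton longer than that of $B(h)$, and is therefore true. So $xs_0\in X_C\subseteq M$, and the induction hypothesis applies to $s_0$.

*Case 2: $\rho=ts$ with $t\ne\varepsilon$.* Then $v\in R^*t$. By (P1), $ty\in R^*$, and $y\in s'R^*$ for some petal $ts'$ with the same tail as $\rho$. It suffices to show that $xs'$ belongs to $M$, or to $R$, as $xs$ does.

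If $t$ contains the whole body of $\rho$, then $s'=s$. Otherwise $s=b\,r(h)$ and $s'=b'\,r(h)$, where $b,b'$ are nonempty and $tb,tb'\in B(h)$. The paths $b$ and $b'$ have the same endpoints and the same skeleton. By $(\ast)$, $xb$ belongs to $X_C(h)$ or to $B(h)$. So $xb'$ is a path with the same endpoints and skeleton as $xb$, which settles the case of $B(h)$.

For $X_C(h)$, consider a false content of $xb'$. If its closing $\bar q$ lies in $x$, it is a false content of $xb$, followed by the same skeleton. Otherwise, it is followed by a suffix of the body $tb'$. Hence $xb'\in X_C(h)$, and $xs'\in M$. ∎

**Proof of Theorem 11(2)** Consider a power $u^K$ in a word $\lambda\mu\rho_1\cdots\rho_n$, where $\lambda\in L^*$, $\mu\in M$ and the $\rho_i$ are petals.

If $\mu\in X_C$ and $\rho_1$ has the pair of $C$, then $\mu\rho_1\in X_C(h)\,r(h)\subseteq M$, where $h$ is the first letter of $\rho_1$. In that case we take $\mu\rho_1$ as the middle factor; it belongs to no set $X_C$. We do the same on the left. The assumption of Lemma 18 then holds at every boundary between factors.

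If the power lies in $\mu$ or in one left or right petal, Lemma 17 applies. Otherwise, by symmetry, it crosses the left boundary of some $\rho_i$, so $u$ contains a right auxiliary letter. All left auxiliary letters of the word precede all right ones. Since $K\ge2$, the word $u$ contains no left auxiliary letter. A nonempty $\lambda$ ends with such a letter, so the power does not meet $\lambda$.

The power thus starts in a factor $\varphi=xs$, which is $\mu$ or a right petal, and covers its nonempty suffix $s$. By Lemma 18, $u=sv$ with $vs\in R^*$. From $\varphi$ onwards, the word reads
$$xu^Ky=\varphi\,(vs)^{K-1}\,vy,$$
and $vy\in R^*$ by (P1).

For $j\ge1$, this part is rewritten to $\varphi\,(vs)^{j-1}vy\in\varphi R^*$. For $j=0$, it is rewritten to $xy$, and Lemma 19 applies. In both cases the whole word remains in $I$. Hence $I$ is closed. ∎
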